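# Exact and Stable Memorization of Random Spike Trains by a Recurrent Network without a Clock

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider continuous-time recurrent networks of spiking neurons, with $K$ randomly wired and randomly delayed synapses per neuron. We prove that a sufficiently large such network can memorize random spike trains whose duration is proportional to $K$. Every spike is reproduced at its exact time. Moreover, the replay is stable for all time, even with timing jitter, adversarial threshold noise, and a constant fraction of faulty neurons. This behavior had been observed numerically by Aguettaz and Loeliger. A converse shows that the linear scaling is optimal. We also show that a single pass of a spike-pair learning rule yields stable replay over the same range of durations $T$, with an error of order $\sqrt{T/K}$.

## I. Introduction

This paper asks whether a recurrent network of spiking neurons can memorize a long random firing pattern and replay it, with precise timing, in the absence of a clock.

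For clocked networks, Murer and Loeliger [1] showed that $L$ neurons can memorize on the order of $L/\ln L$ time steps in one pass, and $L$ time steps in many passes. Without a clock, a new problem appears. Each spike inherits the timing errors of many earlier spikes, and these errors may grow until the pattern is lost. Aguettaz and Loeliger [2] found by simulation that stable replay is nonetheless possible. Their experiments suggest that the memorizable duration grows at least linearly with the number $K$ of synapses per neuron, provided that the network and the spread of its delays are large enough.

Hebbian storage of timed spike patterns with delays goes back at least to [3]. Networks that realize a given pattern are characterized in [4]. The capacity for precisely timed spikes is studied in [5] by simulations and approximate theory, and [6] is a recent numerical study of recurrent storage with delays. Rigorous bounds for random patterns, such as [7]–[9], concern discrete updates. We know of no earlier proof of stable continuous-time replay at linear capacity.

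The main result of this paper is such a proof, for the network model of [2] with $L\ge K^7$ neurons. The model parameters are arbitrary. The constants obtained are small, and our weights are not the minimum-norm weights used in [2].

The proof has two parts. First, we consider an idealized network with a continuum of synapses. If its potentials consist of steep pulses, it replaces the timing error of each spike by a population average. (The stabilizing role of a rising potential is known from [2] and [10].) Second, we realize this network with the $K$ given synapses, exactly at the spike times and without losing stability. Here we borrow the idea of successive corrections on fresh synapses from Kim and Roche [11], and we adapt an argument of Kahn and Szemerédi [12] for sparse random matrices.

Sections II and III describe the model and the learning rules. The main result is stated in Section IV and proved in Section V. Section VI treats single-pass learning, Section VII gives the converse, and Section VIII concludes. Four lemmas are proved in the appendix.

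## II. The Network Model

There are $L$ neurons. Neuron $\ell$ has $K$ synapses $\xi_{\ell,k}=(j_{\ell,k},d_{\ell,k})$, each consisting of a source and a delay. All synapses are independent and uniform on $\Xi:=\{1,\dots,L\}\times[d_0,d_1]$, where $0<d_0<d_1$. Only the weights $w_{\ell,k}$ are learned. If $Y_j\subset\mathbb R$ is the set of firing times of neuron $j$, the potential of neuron $\ell$ is
$$z_\ell(t):=\sum_{k=1}^K w_{\ell,k}\sum_{y\in Y_{j_{\ell,k}}}h(t-d_{\ell,k}-y),\qquad h(t):=\frac t\beta\,e^{1-t/\beta}\,1_{t>0}.$$

The threshold is $1$ and the refractory period is $\tau_0\in(0,1]$. A *trajectory* with disturbances $\eta_\ell(t)$ is a family $Y=(Y_\ell)$, each with gaps of at least $\tau_0$, such that for all $t\ge0$:

- **(F1)** if $t\in Y_\ell$, then $z_\ell(t)+\eta_\ell(t)\ge1$;
- **(F2)** if $z_\ell(t)+\eta_\ell(t)\ge1$, then $Y_\ell$ meets $(t-\tau_0,t]$.

The spikes before time $0$ form the *prompt*. For $\eta=0$, the prompt determines the trajectory. We write $\operatorname{av}_\ell$ for $\frac1L\sum_{\ell}$. The *level* $\nu$ of the disturbances is defined by
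$$\nu^2:=\sup_{t\ge0}\ \operatorname{av}_\ell\ \min\Big\{1,\sup_{[t,t+1]}\eta_\ell^2\Big\}.$$
The disturbances may be chosen by an adversary who knows everything. A small level permits small noise at all neurons, and also arbitrary firing of a small, changing fraction of the neurons.

The pattern to be memorized, called the *score*, consists of independent spike trains $S_1,\dots,S_L$ on the circle $\mathbb T:=\mathbb R/T\mathbb Z$, with $T\ge30$. Each is a Poisson process of rate $\lambda$, conditioned to have all gaps at least $1$. Its intensity is denoted by $\mu$. We also view $S_j$ as a periodic subset of $\mathbb R$. In [2], the refractory period equals the minimal gap, i.e., $\tau_0=1$.

A clockless network may drift, so we compare $Y$ with shifts of the score, locally in time. For a point $x$ of $Y_j$ or of $S_j+\tau$, let $\operatorname{err}(x)$ be its distance to the other set, capped at $\tau_0/2$. Summing over the points of both sets, let
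$$D(t,\tau)^2:=\operatorname{av}_j\sum_{x<t}e^{-(t-x)/\beta}\operatorname{err}(x)^2 .$$
Thus $D$ accounts for jittered, missing, and extra spikes.

## III. Learning Rules

For a function $g$ on $\mathbb T$, define the centered sum over one period
$$X_j(g):=\sum_{s\in S_j}g(s)-\mu\int_{\mathbb T} g .$$
Let $\mu+\gamma(t)$ be the density of the other spikes at $t$, given a spike at $0$. Let $\Gamma g:=g+\gamma*g$. For $s\in S_j$, let
$$X_j^s(g):=X_j\big(g(\cdot-s)\big)-(\Gamma g)(0).$$
Sobolev norms on $\mathbb T$ are taken with Lebesgue measure. In all lemmas and proofs, $c$ and $C$ denote positive constants that depend only on $\beta,\lambda,d_0,d_1,\tau_0$.

**Lemma 1.** We have $\mu\ge c$, and the following holds.

(a) $\operatorname E e^{X_j(g)}\le\exp(C\|g\|_{H^1}^2)$.

(b) $\operatorname E X_j(g)^2=\mu\langle g,\Gamma g\rangle$, and $c\le\Gamma\le C$ on $L^2(\mathbb T)$.

(c) Given a spike at $s$, the variable $X_j^s(g)$ has mean zero and variance at most $C\|g\|_2^2$. □

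The proof is in Appendix A. Being a convolution, $\Gamma$ has a bounded inverse on every Sobolev space.

Fix a smooth probability density $\rho$ with compact support in $(d_0,d_1)$. Let $\mathcal H:=H^5(\mathbb T)$, with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. For a desired potential $f\in\mathcal H$, define
$$F_j[f](r):=\frac{\rho(r)}\mu\,X_j\big((\Gamma^{-1}f)(\cdot+r)\big),$$
$$\psi[f](j,d):=(d_1-d_0)\frac\beta e\Big(\partial_d+\frac1\beta\Big)^2F_j[f](d).$$
The function $h$ is the fundamental solution of $\frac\beta e(\partial+\frac1\beta)^2$. Hence the average of $\psi[f](j,d)\,h(r-d)$ over the delay $d$ equals $F_j[f](r)$. By Lemma 1(c),
$$\operatorname E\sum_{s\in S_j}F_j[f](t-s)=f(t). \tag{1}$$
The weights $\psi[f](\xi_{\ell,k})/K$ therefore produce the potential $f$ on average.

Fix a smooth $q_0$ supported in $[-1,1]$, with $\int q_0=0$, with $q_0(x)=1+x$ for $|x|\le\frac12$, and with $q_0(x)\le\frac12$ for $x\le-\frac12$. For a small constant $\varepsilon>0$, let
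$$q(t):=q_0(t/\varepsilon),\qquad p_\ell(t):=\sum_{s\in S_\ell}q(t-s).$$
The *single-pass rule* is
$$w_{\ell,k}:=\psi[p_\ell](\xi_{\ell,k})/K, \tag{2}$$
except that self-connections get weight zero. The right side is a sum over pairs of one presynaptic and one postsynaptic spike. Each term depends only on the delay and on the time difference of the pair.

For exact memorization, we apply this rule to a part of the synapses. The remaining synapses correct its errors in several stages (Section V-C).

## IV. Exact and Stable Memorization – Main Result

All limits are for $K\to\infty$ with
$$K^7\le L\le\exp\big(K^{o(1)}\big). \tag{3}$$

**Theorem 1 (Linear Capacity with Stable Timing).** Fix $\beta,\lambda,d_0,d_1,\tau_0$. If $\tau_0<1$, let $\vartheta=0$. If $\tau_0=1$, fix any $\vartheta>0$. There are constants $\alpha,\nu_0,c_1,C_1>0$ such that, for $T\le\alpha K$, with probability tending to one there exist weights $|w_{\ell,k}|\le K^{-1/2+o(1)}$ with the following properties.

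(a) The score is a trajectory of the undisturbed network.

(b) Every trajectory with $\nu\le\nu_0$, and with $D_0:=D(0,\tau)\le\nu_0$ for some $\tau$, satisfies
$$\inf_{\tau'}D(t,\tau')\le C_1\big(e^{-c_1t}D_0+\nu\big)+\vartheta\qquad\text{for all }t\ge0. \tag{4}$$
□

None of the constants depends on $K$, $L$, or $T$. The proof also shows that the shift $\tau'$ can be chosen to drift at a rate bounded in the same way.

The term $\vartheta$ arises because, for $\tau_0=1$, a late spike can delay its successors through refractoriness. Even in this case, the score is an exponentially attracting orbit, up to shifts. To see this, note that our weights depend on $\tau_0$ only through $\varepsilon$ and $\alpha$, which can be chosen to serve both $\tau_0=\frac12$ and $\tau_0=1$. Almost surely, all gaps of the score exceed $1$. By (4), the undisturbed trajectory for $\tau_0=\frac12$ also has gaps exceeding $1$ if the prompt is accurate enough (depending on the instance). It is then the trajectory for $\tau_0=1$ as well.

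## V. Proof of Theorem 1

We choose first $\varepsilon$ small, then $\alpha$ small, and then $K$ large. Let $\Lambda:=\ln L$.

### A. Kernels and Typical Scores

A *kernel* $V=(V_\ell)$ is a family of finite signed measures on $\Xi$. Its potentials are
$$z_\ell[V,Y](t):=\int\sum_{y\in Y_j}h(t-d-y)\,dV_\ell(j,d).$$
Actual weights form the kernel $W_\ell=\sum_kw_{\ell,k}[\xi_{\ell,k}]$, where $[\xi]$ is a unit mass at $\xi$. For $\mathbf f=(f_\ell)$, let $\Psi[\mathbf f]$ be the kernel with densities $\psi[f_\ell]$ with respect to the uniform distribution. Then
$$z_\ell[\Psi[\mathbf f],Y](t)=\operatorname{av}_j\sum_{y\in Y_j}F_j[f_\ell](t-y). \tag{5}$$

We use three seminorms:
$$|V|_{\rm pot}:=\max_\ell\big(\|z_\ell[V,S]\|_\infty+\|z_\ell[V,S]'\|_\infty\big),\qquad |V|_{\rm spk}:=\max_\ell\max_{s\in S_\ell}|z_\ell[V,S](s)|,$$
$$|V|_{\rm gain}^2:=\sup\sum_\ell\sup_{0\le t\le1}\Big|\int e_j(t-d)\,dV_\ell(j,d)\Big|^2 .$$
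The outer supremum is over continuous functions $e_j$ on $[-d_1,1-d_0]$ with $\sum_j\|e_j\|_{BV}^2\le1$, where $\|\cdot\|_{BV}$ is the supremum norm plus the total variation. By Schur's test, $|V|_{\rm gain}$ is at most the largest absolute mass that enters or leaves a neuron.

Call a spike of the score *tight* if its predecessor lies within $\tau_0+2\varepsilon$. If $\tau_0<1$, there are no tight spikes for small $\varepsilon$.

**Lemma 2.** With probability tending to one, the score is *typical*, meaning that the following holds for all $g$, $f$, $t$ and all intervals $I$ of length at most $d_1+2$.

- **(T1)** $\operatorname{av}_jX_j(g)^6\le C\|g\|_{H^1}^6$.
- **(T2)** $\operatorname{av}_j\big[X_j(g)^2+\sum_{s\in S_j\cap I}X_j^s(g)^2\big]\le C\|g\|_2^2+K^{-1}\|g\|_{H^1}^2$.
- **(T3)** The function $\operatorname{av}_j\sum_{s\in S_j}F_j[f](t-s)-f(t)$ and its derivative are at most $K^{-2}\|f\|$ in absolute value.
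- **(T4)** $\big|\operatorname{av}_j|S_j\cap I|-\mu|I|\big|\le\varepsilon$. At most a fraction $C\varepsilon$ of the trains has a tight spike in $I$. At most a fraction $C\varepsilon^{24}$ has in $I$ the last of 24 consecutive tight spikes. □

The proof is in Appendix B. Let $N_j(f):=\|F_j[f]\|_{H^4(\mathbb R)}$. Up to a constant, $N_j(f)$ bounds $F_j[f]$ and its first three derivatives. We always have $N_j(f)\le C\sqrt T\|f\|$. For a typical score, (T1) and Jensen's inequality give
$$\operatorname{av}_jN_j(f)^6\le C\|f\|^6. \tag{6}$$

Let $u$ be a linear functional on $\mathcal H$. Since $\int q=0$, we have $u(p_\ell)=X_\ell(\tilde u)$ with $\tilde u(s):=u(q(\cdot-s))$. Here $\|\tilde u\|_2=\sup_{\|g\|_2\le1}u(q*g)$. Moreover,
$$\|q*g\|_{H^m}\le C\varepsilon^{1-m}\|g\|_2\qquad(m\le6). \tag{7}$$
Hence $\|\tilde u\|_{H^1}\le C\varepsilon^{-5}\|u\|_*$, and (T2) and (T1) give
$$\operatorname{av}_\ell u(p_\ell)^2\le C\sup_{\|g\|_2\le1}u(q*g)^2+o(1)\|u\|_*^2,\qquad \operatorname{av}_\ell u(p_\ell)^4\le C\varepsilon^{-20}\|u\|_*^4. \tag{8}$$

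Theorem 1 rests on the next two lemmas, where $\mathbf p:=(p_\ell)$.

**Lemma 3 (Stability).** Let $\varepsilon$ be small, let $K$ be large, and let the score be typical. Suppose that $|W-\Psi[\mathbf p]|_{\rm gain}\le\varepsilon$ and
$$z_\ell[W,S]=p_\ell+\zeta_\ell+\eta^0_\ell,$$
where $\zeta_\ell$ vanishes on $S_\ell$, where $|\zeta_\ell|,|\zeta_\ell'|\le\varepsilon$, and where $\eta^0$ has level $\nu^0$. Then Theorem 1(b) holds with $\nu+\nu^0$ in place of $\nu$, with constants that do not depend on $\alpha$. □

**Lemma 4 (Exact Weights).** For every small $\varepsilon$ there is $\alpha>0$ such that, for $T\le\alpha K$, with probability tending to one there exist weights of size at most $K^{-1/2+o(1)}$ that satisfy the assumptions of Lemma 3 with $\eta^0=0$. □

For these weights, $z_\ell[W,S]$ equals $1$ at each $s\in S_\ell$ and is less than $1$ outside the intervals $[s,s+\varepsilon]$. This gives part (a), and Lemma 3 gives part (b).

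### B. Proof of Lemma 3

We absorb $\eta^0$ into $\eta$. Let $a:=\min\{d_0,\tau_0\}/2$. Let $\vartheta_0:=\varepsilon^{12}$ if $\tau_0=1$, and $\vartheta_0:=0$ otherwise. All assumptions are invariant under shifts of the score, so we write the current shift as $\tau=0$.

Match $s\in S_j$ with $y\in Y_j$ if $|y-s|<\tau_0/2$. Let $\delta_s:=y-s$ if $s$ is matched, and $\delta_s:=0$ otherwise. The population average of the jitter is
$$A(t):=\frac1\mu\operatorname{av}_j\sum_{s\in S_j}\rho(t-s)\,\delta_s .$$

*Step 1: The potentials.* Fix $t_1\ge0$ with $E:=D(t_1,0)\le\varepsilon^{11}$, and let $J:=[t_1-30,\,t_1+3a/2]$. The potentials on $J$ depend only on spikes before $t_1$. Let $c_j$ be the largest error of neuron $j$ in $[t_1-30-d_1,\,t_1)$. Then $\operatorname{av}_jc_j^2\le CE^2$, and $|A|,|A'|\le CE$ on $J$.

For $t\in J$, Taylor's formula gives
$$\operatorname{av}_j\Big[\sum_{y\in Y_j}F_j[f](t-y)-\sum_{s\in S_j}F_j[f](t-s)\Big]=-\operatorname{av}_j\sum_{s\in S_j}\delta_sF_j[f]'(t-s)+v_t(f). \tag{9}$$
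The remainder $v_t(f)$ includes the unmatched spikes, for which $c_j=\tau_0/2$. By Hölder's inequality and (6),
$$|v_t(f)|+|\partial_tv_t(f)|\le C\operatorname{av}_jc_j^2N_j(f)\le CE^{5/3}\|f\|.$$

With $g_t:=(\Gamma^{-1}f)(\cdot+t)$, we have
$$\mu F_j[f](t-s)=\rho(t-s)\big(f(t)+X_j^s(g_t)\big).$$
Hence (9) equals $-(Af)'(t)+u_t(f)$, where
$$u_t(f):=v_t(f)-\frac1\mu\operatorname{av}_j\sum_{s\in S_j}\delta_s\,\partial_t\big[\rho(t-s)X_j^s(g_t)\big].$$
By Cauchy–Schwarz and (T2), for $i=0,1$,
$$|\partial_t^iu_t(f)|\le CE\|f\|_{H^{i+1}}+C\big(K^{-1/2}E+E^{5/3}\big)\|f\|.$$
Now (7) and (8) yield $\operatorname{av}_\ell(\partial_t^iu_t(p_\ell))^2\le C\varepsilon^{-2i}E^2$. Using $\sup_Ju^2\le\int_J(u^2+2|uu'|)$, we obtain
$$\operatorname{av}_\ell\sup_Ju_t(p_\ell)^2\le CE^2/\varepsilon,\qquad \operatorname{av}_\ell\sup_Ju_t(p_\ell)^4\le C\varepsilon^{-20}E^4\le C\varepsilon^2E^2. \tag{10}$$

It remains to account for the kernel $W-\Psi[\mathbf p]$. Let $e_j:=\sum_{y\in Y_j}h(\cdot-y)-\sum_{s\in S_j}h(\cdot-s)$. On a bounded window, a spike of age $x$ contributes at most $C(1+x)e^{-x/\beta}$ times its error to $\|e_j\|_{BV}$, because $h'$ has bounded variation. Thus $\operatorname{av}_j\|e_j\|_{BV}^2\le CE^2$ on the windows that affect $J$. The supremum over $J$ of the resulting perturbation therefore has mean square at most $C\varepsilon^2E^2$.

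In summary, on $J$,
$$z_\ell+\eta_\ell=p_\ell-Ap_\ell'+\zeta_\ell+R_\ell, \tag{11}$$
where $R_\ell$ collects $-A'p_\ell$, $u_t(p_\ell)$, the perturbation just considered, and $\eta_\ell$. Let $r_\ell:=\min\{1,\sup_{J\cap[0,\infty)}|R_\ell|\}$, and let $r_0$ be a small constant. We use the first bound in (10) for $r_\ell^2$, and the second one with Markov's inequality for the event $r_\ell>r_0$. This gives
$$\operatorname{av}_\ell\big(\varepsilon^2r_\ell^2+1_{r_\ell>r_0}\big)\le C(\varepsilon E^2+\nu^2). \tag{12}$$

*Step 2: The spikes.* Suppose that $r_\ell\le r_0$, and consider times in $J\cap[0,\infty)$. By (11) and (F1), neuron $\ell$ fires only in the windows $[s-\varepsilon/2,\,s+\varepsilon]$ with $s\in S_\ell$, and at most once in each. For $|t-s|\le\varepsilon/2$,
$$z_\ell(t)+\eta_\ell(t)-1=\big(t-s-A(s)\big)\big(\varepsilon^{-1}+O(1)\big)+O(E+r_\ell).$$
With $\kappa_\ell:=C\varepsilon(E+r_\ell)$, this is negative for $t-s<A(s)-\kappa_\ell$ and nonnegative for $t-s\ge A(s)+\kappa_\ell$. We choose $r_0$ so that $\sup_J|A|+\kappa_\ell\le\varepsilon/2$.

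Assume first that $t_1\ge30$. If $s$ is not tight, then (F2) at time $s+A(s)+\kappa_\ell$ shows that $s$ is matched and that $|\delta_s-A(s)|\le\kappa_\ell$. If $s$ is tight, and its predecessor $s'$ is matched with $|\delta_{s'}|\le\varepsilon/2$, then (F2) shows likewise that $s$ is matched and that
$$A(s)-\kappa_\ell\le\delta_s\le\max\{A(s)+\kappa_\ell,\ \delta_{s'}\}.$$

Let $I:=[t_1-\varepsilon,\,t_1+a+\varepsilon]$. Call $\ell$ *good* if $r_\ell\le r_0$ and no spike of $S_\ell\cap I$ is the last of 24 consecutive tight spikes. For a good neuron, we apply these bounds inductively, starting from the last spike that is not tight. All its spikes in $[t_1,t_1+a)$ are then matched, and
$$|\delta_s-A(s)|\le\kappa_\ell+CE\,1_{s\text{ tight}}\qquad(s\in S_\ell\cap I).$$
Let $\operatorname{dev}_\ell$ be the largest of these deviations if $\ell$ is good, and let $\operatorname{dev}_\ell:=1$ otherwise. By (12) and (T4),
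$$\big(\operatorname{av}_\ell\operatorname{dev}_\ell^2\big)^{1/2}\le C(\sqrt\varepsilon\,E+\nu+\vartheta_0). \tag{13}$$
In particular,
$$D(t_1+a,0)\le C(E+\nu+\vartheta_0). \tag{14}$$

For $0\le t_1<30$, a cruder bound suffices. Suppose that $r_\ell\le r_0$ and $c_\ell\le\varepsilon/4$, and let $\kappa':=\max\{c_\ell,\ \sup_J|A|+\kappa_\ell\}$. For $s\in S_\ell\cap I$ with $s\ge t_1$, the refractory period caused by the partner of any earlier spike of the score ends by $s+\kappa'$. By (F1) and (F2), $s$ has a partner within $\kappa'$. For $s<t_1$, this holds by the definition of $c_\ell$. Every firing in $[t_1,t_1+a)$ is such a partner, since each window holds at most one. The neurons with $c_\ell>\varepsilon/4$ form a fraction at most $CE^2/\varepsilon^2$. Hence
$$D(t_1+a,0)\le C\varepsilon^{-1}(E+\nu). \tag{15}$$

*Step 3: Contraction.* Let $t_0\ge30$ and $E_0:=D(t_0,0)$, and put
$$M:=E_0+\nu+\vartheta_0,\qquad \Delta:=\sqrt\varepsilon\,E_0+\nu+\vartheta_0.$$
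Let $t_*$ be a large constant. Constants $C_*$ may depend on $t_*$, but not on $\varepsilon$. Assume $C_*M\le\varepsilon^{11}$. By (14), we have $D(t,0)\le C_*M$ on $[t_0,\,t_0+t_*+1]$. So (13) is at most $C_*\Delta$ throughout this interval.

For $t_0+d_1\le t\le t_0+t_*+1$, replace $\delta_s$ by $A(s)$ in the definition of $A(t)$. Then use (T4) to replace the sum by an integral. This gives
$$\Big|A(t)-\int\rho(r)A(t-r)\,dr\Big|\le C_*\Delta.$$
Let $\bar A$ equal $A$ on $[t_0,t_0+d_1]$ and satisfy $\bar A=\rho*\bar A$ afterwards. By induction over intervals of length $d_0$, we have $|A-\bar A|\le C_*\Delta$.

On the initial interval, $|\bar A|\le CM$, with $C$ independent of $t_*$. The renewal density $\sum_{n\ge1}\rho^{*n}(t)$ converges as $t\to\infty$ [13, Sec. XI.3]. Hence there is a number $x$, with $|x|\le CM$, such that
$$|\bar A(t)-x|\le\omega(t-t_0)M,$$
where $\omega$ is a fixed bounded function that tends to zero.

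We now change the shift to $x$. Each error before $t_0$ grows by at most $|x|$. Each later error of a good neuron becomes at most $|\delta_s-A(s)|+|A(s)-x|$. Therefore
$$D(t_0+t_*,x)^2\le CM^2\Big(e^{-t_*/\beta}+\int_0^{t_*}e^{-(t_*-r)/\beta}\sup_{r'\ge r-2}\omega(r')^2\,dr\Big)+C_*\Delta^2 .$$
Choosing first $t_*$ large and then $\varepsilon$ small, we obtain
$$D(t_0+t_*,x)\le\tfrac12E_0+C_*(\nu+\vartheta_0). \tag{16}$$

By (15), a small $\nu_0\le\varepsilon^{12}$ ensures that $D(30,0)\le C(\varepsilon)(D_0+\nu)\le\varepsilon^{12}$. When (16) is iterated, $M$ stays below $C_*\varepsilon^{12}$, so the assumption of this step remains valid. Together with (14) and (15) for intermediate times, this proves (4) with the additive term $C_*\vartheta_0$, which is at most $\vartheta$ for small $\varepsilon$. ∎

### C. Proof of Lemma 4

Split the synapses of each neuron into a group $0$ of size $\lfloor K/2\rfloor$ and groups $r=1,\dots,R$ of sizes $K_r:=\lfloor K/(4r^2)\rfloor$, where $R=O(\ln\Lambda)$. Unused synapses get weight zero. Group $r$ approximates a kernel $\Psi[\mathbf f^{(r)}]$, starting with $\mathbf f^{(1)}=\mathbf p$. The rare large errors of this approximation determine $\mathbf f^{(r+1)}$. Group $0$ restores the values at the spike times.

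*Auxiliary randomness.* For each synapse $\xi_k$ outside group $0$, draw an independent copy $\xi_k'$ and a standard Gaussian $g_k$. Let $(\xi_k^+,\xi_k^-):=(\xi_k,\xi_k')$ if $g_k>0$, and let it be the swapped pair otherwise. Then $\xi_k^+$, $\xi_k^-$, and $g_k$ are independent. The auxiliary variables will be averaged out at the end.

For $\xi=(j,d)$, define the centered input and its filtered version
$$\phi_\xi(t):=\sum_{s\in S_j}h(t-d-s)-\mu\int h,\qquad U_\xi:=\phi_\xi+\beta\phi_\xi'.$$
Both are bounded by $C$, and $U_\xi$ is $C$-Lipschitz between the arrivals of spikes. Call an event *negligible* if its intersection with the event of a typical score has probability $O(L^{-10})$.

**Lemma 5.** For small $\alpha$, the real and auxiliary synapses together satisfy the following, outside a negligible event.

- **(G1)** At most $4K$ synapses enter or leave any neuron. If two sets of neurons have sizes $m\le n$, at most $C(Km\sqrt{n/L}+n)$ synapses lead from either set to the other.
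- **(G2)** For every $\ell$ and all coefficients $x$ on its synapses,
$$\Big\|\sum x_\xi\phi_\xi|_{S_\ell}\Big\|_2+\Big\|\sum x_\xi U_\xi\Big\|_{H^{-2}}\le C\sqrt K\,\|x\|_2 .$$
- **(G3)** In any interval of length $x\ge K^{-1/2}$, at most $CKx$ synapses of a neuron receive a spike.
- **(G4)** For every $\ell$, the map $x\mapsto\big(\sum x_\xi,\ \sum x_\xi\phi_\xi|_{S_\ell}\big)$ on group $0$ is onto, and its pseudoinverse has norm at most $C/\sqrt K$. □

**Lemma 6.** Fix synapses $e$ that satisfy (G1), and numbers $|v_e|\le\sigma K^{-1/3}$. Suppose that $\sum v_e^4\le\sigma^4/K$ over the synapses entering any neuron, and likewise over those leaving it. Then independent centered Gaussian weights with variances $v_e^2$ have gain at most $C\sigma$, except with probability $O(L^{-10})$. □

These lemmas are proved in Appendices C and D. We also use two standard Gaussian facts. First, for a $B$-Lipschitz function $\Phi$ of a standard Gaussian vector [14],
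$$\Pr\big[|\Phi-\operatorname E\Phi|>xB\big]\le2e^{-cx^2},\qquad \operatorname E(\Phi-\operatorname E\Phi)^4\le C\operatorname E\|\nabla\Phi\|_2^4. \tag{17}$$
Second, decreasing the covariance of a centered Gaussian vector stochastically decreases each of its seminorms [15].

*Regular targets.* Call $\mathbf f$ *$b$-regular* if, for all $\ell$ and all functionals $u$,
$$\|f_\ell\|\le b\sqrt{\alpha K},\qquad \operatorname{av}_\ell u(f_\ell)^4\le b^4\|u\|_*^4 .$$
By (8), the family $\mathbf p$ is $b_1$-regular with $b_1=C\varepsilon^{-5}$. For every $b$-regular family,
$$|\Psi[\mathbf f]|_{\rm gain}\le Cb. \tag{18}$$
Indeed, the integral in the definition of the gain is $u_t(f_\ell)$, for a functional $u_t$ that does not depend on $\ell$. By (6), both $u_t$ and $\partial_tu_t$ have norm at most $C/\sqrt L$, the derivative being moved onto $\psi$. Now use $\sup u^2\le2\int_0^1(u^2+u'^2)$ and sum over $\ell$.

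Let $\psi^\circ[f_\ell](j,d)$ be zero if $j=\ell$ or $N_j(f_\ell)>\Lambda\|f_\ell\|$, and let it equal $\psi[f_\ell](j,d)$ otherwise. Let $\Psi^\circ$ be the corresponding kernel. Each target $f_\ell$ below has norm at most $K$. It depends on the score only through $S_\ell$ and the trains of the real and auxiliary sources of $\ell$. For any other $j$, Lemma 1(a) bounds the probability of truncation by $2e^{-c\Lambda^2}$. Thus, by (G1), outside a negligible event,
$$\text{all three seminorms of }\Psi[\mathbf f]-\Psi^\circ[\mathbf f]\text{ are at most }CK^{5/2}/L\le K^{-4}. \tag{19}$$

*One stage.* Let $\mathbf f=\mathbf f^{(r)}$ be determined by the score, group $0$, and the earlier stages. For neuron $\ell$, let $v(\xi):=\psi^\circ[f_\ell](\xi)/K_r$. Summing over group $r$, define
$$W^{(r)}_\ell:=\sum_kv(\xi_k)[\xi_k],\qquad G^{(r)}_\ell:=\sqrt{\tfrac\pi2}\sum_kg_k\big(v(\xi_k^+)[\xi_k^+]-v(\xi_k^-)[\xi_k^-]\big).$$
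Let $\mathcal F$ denote the score and all real synapses. Since $\operatorname E|g_k|=\sqrt{2/\pi}$,
$$\operatorname E\big[W^{(r)}-\Psi^\circ[\mathbf f^{(r)}]-G^{(r)}\,\big|\,\mathcal F\big]=0. \tag{20}$$
It therefore suffices to correct the Gaussian error $G^{(r)}$ in place of the true sampling error.

**Lemma 7.** Let $\Lambda^{-6}\le\sigma\le c$. There are a kernel $V^{(r)}$ on group $0$ and targets $\mathbf f^{(r+1)}$ with the following property. Outside a negligible event, if $\mathbf f^{(r)}$ is $b$-regular with $br^2\sqrt\alpha\le\sigma$, then $\mathbf f^{(r+1)}$ is $\sigma^{1.1}$-regular, the weights of $W^{(r)}$ and $V^{(r)}$ are at most $C\Lambda/\sqrt K$, and
$$B^{(r)}:=G^{(r)}+V^{(r)}+\Psi^\circ[\mathbf f^{(r+1)}]$$
satisfies
$$|B^{(r)}|_{\rm pot}+|B^{(r)}|_{\rm gain}\le C\sqrt\sigma,\qquad|B^{(r)}|_{\rm spk}\le2K^{-3/2}.$$
If $\sigma\le\Lambda^{-5}$, then $\mathbf f^{(r+1)}=0$. □

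*Proof.* We discard negligible events as they arise.

*1) Size of the weights.* Consider the values $v(\xi_k^\pm)$. We have
$$|v|\le\frac{C\Lambda\sigma}{\sqrt K},\qquad\sum_{\text{entering }\ell}v^6\le\frac{C\sigma^6}{K^2},\qquad\sum_{\text{leaving }j}v^4\le\frac{C\sigma^4}K. \tag{21}$$
The first bound is due to the truncation. The second holds in expectation by (6). The third holds in expectation by regularity, since the functional $f\mapsto\psi[f](j,d)$ has norm at most $C\sqrt T$. Chernoff's bound for bounded nonnegative summands then gives both for all $\ell$ and $j$. By Hölder's inequality, the fourth-moment bound also holds for entering synapses.

From now on, we condition on the $\xi_k^\pm$. Lemma 6, applied to the two halves of $G^{(r)}$, gives $|G^{(r)}|_{\rm gain}\le C\sigma$.

*2) The spike times.* Call a synapse *light* if $|v|\le\sigma^{3/4}/\sqrt K$, and *heavy* otherwise. By (21), for each neuron,
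$$\sum_{\rm heavy}v^2\le C\sigma^3,\qquad\sum_{\rm heavy}v^4\le C\sigma^{9/2}/K. \tag{22}$$
Using the pseudoinverse in (G4), choose $V^{(r)}_\ell$ to cancel both the total mass of $G^{(r)}_\ell$ and the centered potential of its light part on $S_\ell$. (Set $V^{(r)}_\ell:=0$ if (G4) fails for $\ell$.) By (G2), this is a linear function of $g$ with norm at most $C\sigma^{3/4}/\sqrt K$. The weight bound follows. Lemma 6 and the covariance comparison give $|V^{(r)}|_{\rm gain}\le C\sigma^{3/4}$.

Let $z:=z_\ell[G^{(r)}+V^{(r)},S]$. Since the total mass is zero, $z$ is a combination of the centered inputs $\phi_\xi$. Its values on $S_\ell$ come from the heavy synapses alone.

*3) Clipping.* Write $U:=z+\beta z'=\sum_{m\ge0}U^m$. For $m\ge1$, the term $U^m$ collects the synapses with $2^{m-1}<|v|\sqrt K/\sigma\le2^m$. The term $U^0$ collects the remaining ones and group $0$. Only $2^m\le C\Lambda$ occurs.

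Fix a smooth probability density on $[-1,1]$, and let $P_i$ be convolution with its rescaling to $[-2^{-i},2^{-i}]$. Let $P_{-1}:=0$ and $Q_i:=P_i-P_{i-1}$. We use the scales $i\le i_0:=\lceil4\log_2\Lambda\rceil$.

We have $|Q_iU_\xi(t)|\le C2^{-i}$, unless $\xi$ receives a spike within $2^{1-i}$ of $t$. By (G3), the sums of the squares and of the fourth powers of $Q_iU_\xi(t)$ are thus at most $CK2^{-i}$. Within layer $m$, (21) gives $\sum v^4\le C\sigma^44^{-m}/K$. Using Cauchy–Schwarz, and part 2 for group $0$, we obtain
$$\operatorname{Var}\big(Q_iU^m(t)\big)\le C\sigma^{3/2}2^{-(m+i)/2}. \tag{23}$$
By (G2), the linear map $g\mapsto Q_iU^m\in L^2(\mathbb T)$ has norm at most $C2^{m+2i}$.

Let $\theta_{m,i}:=\sqrt\sigma\,2^{-(m+i)/8}$. By (23), for every $t$,
$$\Pr\big[|Q_iU^m(t)|>\theta_{m,i}\big]\le\pi_{m,i}:=2\exp\big(-c\,\sigma^{-1/2}2^{(m+i)/4}\big).$$
With $\operatorname{soft}_\theta(x):=\operatorname{sgn}(x)(|x|-\theta)_+$, define
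$$y:=\sum_m\sum_{i\le i_0}(P_i+P_{i-1})\operatorname{soft}_{\theta_{m,i}}(Q_iU^m).$$
Since $\sum_{i\le i_0}(P_i+P_{i-1})Q_i=P_{i_0}^2$, we have $\|P_{i_0}^2U-y\|_\infty\le2\sum\theta_{m,i}\le C\sqrt\sigma$.

As in (23), the process $U-P_{i_0}^2U$ has standard deviation at most $C\sigma^{3/4}/\Lambda$ at each point. It has $O(K^2)$ jumps and is $K^2$-Lipschitz between them. A union bound over polynomially many points bounds its supremum by $\sqrt\sigma$. Hence
$$\|U-y\|_\infty\le C\sqrt\sigma. \tag{24}$$
If $\sigma\le\Lambda^{-5}$, we take $y:=0$ instead. The same union bound then gives (24) directly, and there are no heavy synapses.

*4) The next target.* Let $\hat y:=(1+\beta\partial)^{-1}y$. By (24), both $z-\hat y$ and its derivative are at most $C\sqrt\sigma$. Fix a smooth $\chi$ supported in $(-\frac12,\frac12)$ with $\chi(0)=1$, and define
$$f^{(r+1)}_\ell:=-\hat y-\sum_{s\in S_\ell}(z-\hat y)(s)\,\chi(\cdot-s).$$
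(Replace it by zero if its norm exceeds $K$, or if $\sigma\le\Lambda^{-5}$. Outside a negligible event, this changes nothing.) Then $z+f_\ell^{(r+1)}$ vanishes on $S_\ell$, and both it and its derivative are at most $C\sqrt\sigma$. By (T3), (18), and (19), it remains only to show regularity.

*5) Regularity.* We have $f_\ell^{(r+1)}=\mathsf A_\ell y+\mathsf B_\ell(z|_{S_\ell})$, with linear maps into $\mathcal H$ that depend only on $S_\ell$ and have norm at most $C$. By (22) and (23),
$$\operatorname E\|f_\ell^{(r+1)}\|\le C\sqrt T\Big(\sum_{m,i}2^{5i}\pi_{m,i}^{1/4}+\sigma^{3/2}\Big)\le C\sigma^{3/2}\sqrt T .$$
This norm is a $\Lambda^C$-Lipschitz function of $g$. By (17) and (3), it is at most $\sigma^{1.1}\sqrt{\alpha K}$ for all $\ell$.

Now let $\|u\|_*\le1$. The term $(m,i)$ of $u(\mathsf A_\ell y)$ has the form $\langle\varphi,\operatorname{soft}_{\theta_{m,i}}(Q_iU^m)\rangle$ with $\|\varphi\|_2\le C2^{5i}$. It is odd in $g$, so its mean is zero. Its gradient has norm at most
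$$C2^{m+2i}\,\big\|\varphi\,1_{|Q_iU^m|>\theta_{m,i}}\big\|_2 .$$
The last factor has fourth moment at most $\pi_{m,i}\|\varphi\|_2^4$. By (17),
$$\big(\operatorname Eu(\mathsf A_\ell y)^4\big)^{1/4}\le C\sum_{m,i}2^{m+7i}\pi_{m,i}^{1/4}\le\sigma^2 .$$

The variable $u(\mathsf B_\ell(z|_{S_\ell}))$ is Gaussian. With $u':=\mathsf B_\ell^*u$, Cauchy–Schwarz and (22) bound its fourth moment by
$$\frac{C\sigma^{9/2}}K\sum_{\xi}\langle u',\phi_\xi|_{S_\ell}\rangle^4 .$$
We now average over the $\xi_k^\pm$ as well. Each inner product equals $X_j$ applied to a function of $H^1$ norm at most $C$. By (T1), the sum has expectation at most $CK$.

Let $\bar f_\ell:=f_\ell^{(r+1)}$ if the bounds used above for the synapses entering $\ell$ in groups $0$ and $r$ hold, and if $\|f_\ell^{(r+1)}\|\le\sqrt K$. Let $\bar f_\ell:=0$ otherwise. Given the score, group $0$, and the earlier stages, the $\bar f_\ell$ are independent, and we have shown that $\operatorname Eu(\bar f_\ell)^4\le C\sigma^{9/2}$.

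The tensors $\bar f_\ell^{\otimes4}$ have Hilbert norm at most $K^2$. By the bounded-differences inequality, their average is within $K^2\Lambda/\sqrt L=o(\sigma^5)$ of its mean. Hence $\operatorname{av}_\ell u(\bar f_\ell)^4\le\sigma^{4.4}$ for all $\|u\|_*\le1$ simultaneously. ∎

*Combining the stages.* Let $\sigma_r:=2^{1-r}b_1\sqrt\alpha$, and let $R$ be the first index with $\sigma_R\le\Lambda^{-5}$. For small $\alpha$, we have $\sigma_r^{1.1}(r+1)^2\sqrt\alpha\le\sigma_{r+1}$ for all $r$. So Lemma 7 applies at every stage. Outside an event of probability $O(L^{-9})$, a typical score gives, for $B:=\sum_rB^{(r)}$,
$$|B|_{\rm pot}+|B|_{\rm gain}\le C\sqrt{\sigma_1}\le\varepsilon/2,\qquad|B|_{\rm spk}\le2RK^{-3/2}. \tag{25}$$

Define weights on the real synapses by
$$\bar W:=\operatorname E\Big[\sum_{r\le R}\big(W^{(r)}+V^{(r)}\big)\,\Big|\,\mathcal F\Big].$$
By (20) and $\mathbf f^{(R+1)}=0$, the sum telescopes:
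$$\bar W=\Psi^\circ[\mathbf p]+\operatorname E[B\mid\mathcal F].$$

Even on the exceptional event, each $B_\ell$ has absolute mass at most $K^3(1+\max|g_k|)$. So each seminorm of $B$ has root mean square at most $L^2$, and the exceptional event contributes at most $L^{-2}$ to its expectation. By Jensen's and Markov's inequalities, with probability tending to one, $\operatorname E[B\mid\mathcal F]$ satisfies (25) up to an additive $1/L$. In the same way, the weights of $\bar W$ are at most $K^{-1/2+o(1)}$.

By (T3) and (19), we now have $|z_\ell[\bar W,S](s)-1|\le K^{-1.4}$ for all $s\in S_\ell$. We remove this last error with (G4). The correction has Euclidean norm at most $CK^{-1.4}$ for each neuron. By (G1), it changes the seminorms $|\cdot|_{\rm pot}$ and $|\cdot|_{\rm gain}$ by $O(K^{-0.4})$. The resulting weights prove Lemma 4, and with it Theorem 1. ∎

## VI. Single-pass Memorization

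The correction stages are needed only for exactness.

**Theorem 2.** In the setting of Theorem 1, with probability tending to one, the weights (2) satisfy Theorem 1(b) with (4) replaced by
$$\inf_{\tau'}D(t,\tau')\le C_1\big(e^{-c_1t}D_0+\nu+\sqrt{T/K}\big)+\vartheta .$$
□

*Proof.* By Lemma 1(a), outside a negligible event, $\psi^\circ[p_\ell]$ differs from $\psi[p_\ell]$ only at $j=\ell$. Thus (2) is the kernel $W^{(1)}$ for a single group that contains all $K$ synapses. Part 1 of the proof of Lemma 7 gives $|G^{(1)}|_{\rm gain}\le Cb_1\sqrt\alpha$. By (19), (20), and the averaging argument above, $|W-\Psi[\mathbf p]|_{\rm gain}\le\varepsilon$ for small $\alpha$.

Let $\eta_\ell^0:=z_\ell[W,S]-p_\ell$. Given a typical score, this function and its derivative are averages of $K$ independent terms. By (T3) and (19), their means are $O(b_1K^{-3/2})$. By (6), their variances are at most $Cb_1^2T/K$. The expected supremum of $(\eta^0_\ell)^2$ over an interval of length $2$ is therefore at most $Cb_1^2T/K$.

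Given the score, these functions are independent over $\ell$. Hoeffding's inequality and a union bound over $\lceil T\rceil$ intervals show that $\eta^0$ has level at most $Cb_1\sqrt{T/K}$. For small $\alpha$, Lemma 3 applies with $\zeta=0$. ∎

## VII. Memorization Capacity

**Theorem 3 (Converse).** Almost surely, a neuron without self-connections cannot exactly reproduce a train $S_\ell$ that has more than $K$ spikes per period. □

*Proof.* Almost surely, all gaps exceed $\tau_0$. By continuity, (F1) and (F2) then force $z_\ell(s)=1$ for all $s\in S_\ell$.

Condition on the inputs of the neuron and on the number of its spikes. Write $z_\ell(t)=\langle w,x(t)\rangle$ with $x(t)\in\mathbb R^K$. For each fixed $w$, this function is piecewise of the form $(a+bt)e^{-t/\beta}$, so it equals $1$ at finitely many points of $\mathbb T$.

The equations at $s_1,\dots,s_i$ determine $w$ on the span of $x(s_1),\dots,x(s_i)$. Hence only finitely many times $s_{i+1}$ are compatible with these equations and have $x(s_{i+1})$ in that span. The spike times have a joint density. So, almost surely, solvability requires all vectors $x(s_i)$ to be linearly independent. ∎

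A given neuron has a self-connection with probability at most $K/L$. By Lemma 1(a), its number of spikes is concentrated around $\mu T$. Exact memorization therefore fails, with probability tending to one, if $T$ exceeds $K/\mu$ by any fixed factor.

Together with Theorem 1, the longest duration that can be memorized exactly and stably is $\Theta(K)$. This is a constant number of exactly timed spikes per synapse, the same scaling as for multi-pass learning in the clocked network of [1].

## VIII. Conclusion

A large recurrent network with random delays can hold a random score of duration proportional to $K$ as an exact periodic attractor. The replay tolerates disturbances of a level that does not depend on the size of the network, and the linear scaling cannot be improved. Thus, giving up the clock costs at most a constant factor in the duration that can be stored per synapse.

The dense regime $L\approx K$ of the simulations in [2] is not covered by our proof. The best constant $\alpha$ and the stability of the minimum-norm weights also remain open.

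## Appendix

### A. Proof of Lemma 1

Given the spikes outside an arc whose complement has length at least $1$, the spikes inside form the same conditioned Poisson process on a subarc. The subarc is shorter by at most $1$ at each end. Under any such conditioning, a set of length $x$ is empty with probability at least $e^{-\lambda x}$. The density of spikes at an admissible point $t$ is $\lambda$ times the probability that $(t-1,t+1)$ is empty. In particular, $\mu\ge\lambda e^{-2\lambda}$.

Consider two such processes on arcs that differ at one end only, by at most $2$. Reveal them independently on successive unit intervals, starting from that end. As soon as both are empty on the same interval, their remainders have the same law. They can thus be coupled to agree beyond distance $n$, except with probability $Ce^{-cn}$. Differences at both ends are handled one after the other.

(a) Reveal $S_j$ on successive cells of length between $1$ and $2$. By the coupling, the martingale increment of $X_j(g)$ at cell $n$ is at most
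$$C\sum_me^{-c\operatorname{dist}(m,n)}\sup_{\text{cell }m}|g|.$$
The squares of these bounds sum to at most $C\|g\|_{H^1}^2$. Hoeffding's lemma, applied to each increment, gives (a).

(b), (c) Given a spike at $s$, the other spikes form the same process with $(s-1,s+1)$ removed. By the coupling, this changes the density at $t$ by at most $Ce^{-c\operatorname{dist}(s,t)}$. This holds both on the circle and on an arc. On the circle, it gives $\|\gamma\|_1\le C$. On the arc that remains after conditioning on one spike, it bounds the truncated pair density, and so gives the variance bound in (c). The formulas for the mean in (c) and the variance in (b) follow from the definition of $\gamma$.

For the lower bound on $\Gamma$, split $\mathbb T$ into arcs of length between $\frac12$ and $1$. Sort them into a bounded number of classes, so that the arcs in a class are at least $1$ apart. Choose the class on which $\int g^2$ is largest, and condition on all spikes outside it. Its arcs are then independent. With probability at least $e^{-2\lambda}$, no outside spike is within distance $1$ of a given arc $I$. In that case, $I$ is empty with probability $1/(1+\lambda|I|)$ and otherwise holds one uniform spike. Its conditional variance is then at least $c\int_Ig^2$. Summing over the class gives $\operatorname EX_j(g)^2\ge c\|g\|_2^2$. ∎

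### B. Proof of Lemma 2

The average of $L$ independent Hilbert-space vectors of norm at most $B$ deviates from its mean by at most $B^2/L$ in mean square. The functionals $X_j$ and $X_j^s$ have norm at most $C\sqrt T$ on $H^1$.

For (T1), apply this fact to $X_j^{\otimes6}$. The mean square deviation is at most $CT^6/L\to0$, and the mean is bounded by Lemma 1(a).

For (T2), apply it to the quadratic forms on the left side, for $\lceil T\rceil$ fixed intervals of length $d_1+3$. Their means are bounded by Lemma 1(b),(c). Some deviation exceeds $1/K$ with probability at most $CT^3K^2/L\to0$.

For (T3), apply it to the functionals $f\mapsto\sum_sF_j[f](t-s)-f(t)$ and to their first two derivatives in $t$. These have mean zero by (1), and norm at most $C\sqrt T$. After integration over $t$, the expected squared norm of their average is at most $CT^2/L\le CK^{-5}$. The Sobolev and Markov inequalities give (T3).

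For (T4), note that the $n$-point densities of $S_j$ are at most $\lambda^n$. So $n\le24$ consecutive tight spikes end in $I$ with probability at most $C\varepsilon^n$. Hoeffding's inequality on a grid of intervals completes the proof. ∎

### C. Proof of Lemma 5

(G1) The degrees are bounded by Chernoff's inequality. The number of synapses from one given set to another is binomial, with mean at most $2Kmn/L$. For large $C$, it exceeds $k:=C(Km\sqrt{n/L}+n)$ with probability at most
$$\Big(\frac{2eKmn}{Lk}\Big)^k\le\Big(\frac n{eL}\Big)^{Cn/2}.$$
For each $n$, there are at most $(eL/n)^{2n}$ pairs of sets, and a union bound gives (G1). Taking $m=n=1$ shows that each neuron uses each source at most $C$ times.

Now fix the sources, a neuron $\ell$, and $S_\ell$. The at most $C$ self-connections of $\ell$ affect (G2) and (G3) only in the constants. The other synapses split into $C$ classes with distinct sources. Within a class, the inputs are i.i.d.

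We use the following fact [16, Thm. 4.4.5 and Thm. 4.6.1, with their net arguments]. Let a matrix have $n$ i.i.d. $C$-subgaussian rows in $\mathbb R^m$. Except with probability $2e^{-x^2}$, its norm is at most $C(\sqrt n+\sqrt m+x)$. If the second-moment matrix of a row is at least $cI$, then its smallest singular value is, with the same exception, at least $c\sqrt n-C(\sqrt m+x)$.

(G2) By Lemma 1(a), the vectors $\phi_\xi|_{S_\ell}$ and $U_\xi\in L^2(\mathbb T)$ are $C$-subgaussian. The first has dimension at most $T$, so the fact applies directly. For the second, split the Fourier basis into consecutive bands of $\lceil T\rceil$ functions. Apply the fact to band $n$ with $x^2=K+n$, and sum with the weights $C(1+n)^{-4}$ of the $H^{-2}$ norm.

(G3) A synapse receives a spike in an interval of length $x$ with probability at most $\lambda x$. Apply Chernoff's bound on a grid of mesh $K^{-1/2}$.

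(G4) Let $\chi$ be as in Section V-C, and let $\tilde\chi:=\frac\beta e(\partial+\frac1\beta)^2\chi$, so that $h*\tilde\chi=\chi$. The functions $\tilde\chi(\cdot-s)$, for $s\in S_\ell$, have disjoint supports. They are biorthogonal to the periodized functions $h(s-\cdot)$. Hence
$$\Big\|\sum_su_sh(s-\cdot)\Big\|_2\ge c\|u\|_2 .$$
By Lemma 1(b), the vector $(1,\phi_\xi|_{S_\ell})$ therefore has second-moment matrix at least $cI$. Group $0$ contains at least $cK$ independent copies of it, and its dimension is at most $\alpha K+1$. For small $\alpha$, the smallest singular value is at least $c\sqrt K$, except with probability $2e^{-cK}$.

By (3), all failure probabilities remain negligible after summation over $\ell$. ∎

### D. Proof of Lemma 6

Let synapse $e$ lead from $j(e)$ to $\ell(e)$, with delay $d_e$ and weight $g_ev_e$. A continuous function with $\|\cdot\|_{BV}\le1$ is a mixture of signed step functions. By convexity, the gain is at most
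$$Z:=\sup\sum_eg_ev_e\,y_{\ell(e)}\,x_{j(e)}\,1\{t_{\ell(e)}-t'_{j(e)}\ge d_e\},$$
where the supremum is over unit vectors $x,y\in\mathbb R^L$ and all $t,t'\in\mathbb R^L$. By (G1), $Z$ is a $C\sigma K^{-1/3}$-Lipschitz function of $g$. By (17), it suffices to show that $\operatorname EZ\le C\sigma$.

Sort the coordinates of $x$ by decreasing magnitude. For $n\ge0$, let $J_n$ hold the ranks in $(2^{n-1},2^n]$, and let $\bar x_n:=2^{n/2}\max_{J_n}|x_j|$. Then $\sum_n\bar x_n^2\le C$. Define $I_m$ and $\bar y_m$ from $y$ in the same way. By symmetry, it suffices to treat the blocks $I_m\times J_n$ with $m\le n$. Let $\varpi_n:=2^n/L$. Call a block *dense* if $K2^m\sqrt{\varpi_n}\ge2^n$, and *sparse* otherwise.

*Sparse blocks.* By (G1), a sparse block has at most $C\min\{2^n,K2^m\}$ synapses. Let $H$ be the largest value of $\big(K\sum(g_ev_e)^4\big)^{1/4}$, where the sum is over the synapses entering, or leaving, one neuron. By (17),
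$$\operatorname EH\le C\sigma\big(1+K^{-1/12}\sqrt\Lambda\big)\le C\sigma .$$
By Hölder's inequality, the block contributes at most
$$CH\,\bar x_n\bar y_m\min\{u^{1/4},u^{-1/2}\},\qquad u:=2^{n-m}/K .$$
The last factor is summable over $n-m$. So all sparse blocks together contribute at most $CH$.

*Dense blocks.* By (G1) and Cauchy–Schwarz, a dense block has $\sum v_e^2\le C\sigma^22^m\varpi_n^{1/4}$. Fix $n$, and take all dense blocks with $m\le n$ together. Their contribution is a Gaussian process whose coefficient vectors have norm at most
$$R_n:=C\sigma\,2^{-n/2}\varpi_n^{1/8}.$$

We cover these vectors to accuracy $uR_n$, for $0<u\le1$, in three steps.

1. The sets $J_n,I_0,\dots,I_n$ can be chosen in at most $\exp\big(C2^n\ln(8/\varpi_n)\big)$ ways.
2. Given these sets, approximate $(\bar y_m)_{m\le n}$ in the Euclidean norm,. Approximate the coordinates of $2^{n/2}x$ on $J_n$, and those of $2^{m/2}y/\bar y_m$ on $I_m$, in the maximum norm. This takes $(C/u)^{C2^n}$ points.
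3. Given $x$ and $y$, the indicators are those of halfspaces in dimension $O(2^n)$. A class of VC dimension $k$ has covering numbers at most $(C/u)^{Ck}$ in the $L^2$ norm of any probability measure [16, Thm. 8.3.18].

Dudley's entropy integral [16, Thm. 8.1.3] therefore bounds the expected supremum by
$$CR_n\sqrt{2^n\ln(8/\varpi_n)}\le C\sigma\,\varpi_n^{1/8}\sqrt{\ln(8/\varpi_n)} .$$
The numbers $\varpi_n\le2$ form a geometric sequence, so these bounds sum to at most $C\sigma$. ∎
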